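\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Le}{\mathbf{L}_{2e}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\amin}{\underline{\alpha}}

\title{\LARGE \bf Passivity Compensation: A Pointwise Proof of the
Distributed Consensus Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the distributed consensus theorem of Su,
Khong and Su. The theorem concerns input-feedforward passive (IFP) agents
with scalar signals, joined over an undirected graph by static
sector-bounded couplings and subject to noise. It guarantees input-output
consensus when one inequality holds on each link. Our proof keeps the same
hypotheses and applies $2ab\le a^2+b^2$ twice, once at a node and once on a
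link. It needs no edge matrix, Gershgorin discs or eigenvalues. It also
gives an explicit noise gain, which is attained by suitable identical static
agents with identical linear couplings on regular bipartite graphs.
Separately, we show that the companion theorem, which allows at most one
non-passive agent in a passive open loop, can fail for particular agents. We
prove it in the form where passivity is required for all agents with the
prescribed indices.
\end{abstract}

\section{Introduction}
Passivity indices measure how far a system lies inside or outside the class
of passive systems. In a feedback loop, a surplus in one component can pay
for a shortage in the other \cite{DV}. For networks, this bookkeeping
explains why diffusively coupled passive agents reach agreement
\cite{CS,Arcak}, and it underlies input-output estimates of their
disagreement \cite{SAS}.

Agents that are only input-feedforward passive (IFP) require a restriction
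on the coupling strength. Proskurnikov and Mazo \cite{PM} gave such a
restriction node by node, for linear noise-free couplings on strongly
connected digraphs. A condition suited to semidefinite programming appears
in \cite{LSC}. Su, Khong and Su \cite[Theorem 2]{SKS} allowed noise and
nonlinear sector-bounded couplings on an undirected graph, and showed that
one inequality per link suffices for input-output consensus. This is the
main theorem of \cite{SKS} and the subject of the present paper.

The proof in \cite{SKS} computes the entries of a matrix indexed by pairs of
links, and shows by a Gershgorin lemma that the matrix is positive definite.
Its least eigenvalue then bounds the outputs of the couplings, and further
estimates convert this into a bound on the disagreement. The later proof in
\cite[Theorem 1]{SKS2} takes the same route, and the matrix lemma is used
again in \cite{SCES}.

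In this work, we bound the disagreement directly, at each instant of time.
Every agent passes a share of its index to each of its links, and every link
then satisfies a scalar inequality between its disagreement and its noise.
Integrating the sum of these inequalities proves the theorem. Both the
matrix analysis and the intermediate bound on the coupling outputs
disappear. We also revisit \cite[Theorem 1]{SKS}, on compensation among the
agents alone. That statement needs a quantifier over the agents, and once it
is added, two test vectors and the Cauchy--Schwarz inequality give an exact
criterion.

The closest earlier argument is that of \cite[Corollary 19]{PM}, which also
works pointwise and distributes an agent's shortage over its links by the
Cauchy--Schwarz inequality. Our node estimate is a form of that step which
admits indices of either sign, and it is the usual estimate behind diagonal
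dominance. Writing a sector nonlinearity as a time-varying gain is likewise
standard; see, e.g., \cite{SCES}. What we add is the link estimate, which
absorbs the noise and the nonlinearity together, and the resulting proof and
gain. Diffusive coupling is also studied as a quadratic constraint in
\cite{Pro}. We have not had access to the full text of that article, so our
comparison does not cover it.

Section~\ref{sec:pre} fixes notation, Section~\ref{sec:ex} illustrates the
two estimates, and Section~\ref{sec:prob} specifies the network.
Subsection~\ref{sec:agents} treats compensation among agents.
Subsection~\ref{sec:links}, which is independent of it, proves the consensus
theorem. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The space $\Le$ consists of the signals on $[0,\infty)$ that are square
integrable on every bounded interval. For such signals we write
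$\langle x,y\rangle_T=\int_0^T x^\top y\,dt$ and
$\|x\|_T^2=\langle x,x\rangle_T$. The Euclidean norm is $|\cdot|$, and $e_i$
is the $i$th standard basis vector.

\subsection{Graph Theory}
Throughout, $\mathcal G$ is a connected undirected simple graph on the nodes
$1,\dots,n$, with $n\ge2$. Node $i$ has the neighbour set $\mathcal N_i$, of
size $r_i$. The set $\mathcal E$ lists each link once, as a pair $(i,j)$
with an arbitrary orientation. The incidence matrix $D$ has one column
$e_i-e_j$ for each $(i,j)\in\mathcal E$. Thus $D^\top x$ lists the
differences $x_i-x_j$ across the links.

\subsection{Passivity}
\begin{definition}[\cite{DV}]
A causal operator $H:\Le\to\Le$ is $\nu$-IFP if, for some
$\beta\in\mathbb R$,
\begin{equation}\label{eq:ifp}
\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\beta,
\quad\forall u\in\Le,\ \forall T\ge0.
\end{equation}
It is passive if it is $0$-IFP.
\end{definition}

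\section{Motivating Examples}\label{sec:ex}
The following two cases explain the constants in the proof. The proof does
not depend on them.

\subsection{A two-agent network}
Join the static agents $y_1=\nu_1u_1$ and $y_2=\nu_2u_2$ by
$u_2=-u_1=a(z+d)$, where $a>0$, $z=y_1-y_2$, and $d$ is noise. Then
\[
z=\delta(z+d),\qquad \delta=-a(\nu_1+\nu_2).
\]
For $0<\delta<1$, this says that $z=gd$, where $\delta=g/(g+1)$. Hence a
noise gain $g$ corresponds to the shortage using up the fraction $g/(g+1)$
of the link's surplus $1/a$.

\subsection{A three-agent network}
On a path with three nodes, let the middle agent have index $\nu<0$. Its
input is, up to sign, the sum of two link signals $v$ and $v'$, and
\[
\nu(v+v')^2\ge2\nu v^2+2\nu v'^2 .
\]
If each link is charged $2\nu$, the cross term can be dropped and the two
links can be examined separately.

\section{Problem Formulation}\label{sec:prob}
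We use the model of \cite{SKS}. The agents have scalar inputs and outputs,
and satisfy
\begin{align}
y_i&=H_iu_i,\label{eq:agent}\\
u_i&=-\sum_{j\in\mathcal N_i}\vartheta_{ij}(y_i+w_i-y_j-w_j),
\label{eq:coupling}
\end{align}
where $w_i\in\Le$ is noise. Each $H_i$ satisfies \eqref{eq:ifp} with
constants $\nu_i$ and $\beta_i$, and we put $\bar\beta=\sum_i\beta_i$. The
couplings are static, with $\vartheta_{ij}(0)=0$,
$\vartheta_{ji}(-x)=-\vartheta_{ij}(x)$ and
\begin{equation}\label{eq:sector}
0<\amin_{ij}\le\frac{\vartheta_{ij}(x)}{x}\le\amax_{ij}<\infty,
\qquad x\ne0 .
\end{equation}
Let $\amin=\min_{\mathcal E}\amin_{ij}$ and
$\amax=\max_{\mathcal E}\amax_{ij}$. The vectors $U$, $Y$ and $W$ stack the
signals $u_i$, $y_i$ and $w_i$. As in \cite{SKS}, the estimates concern
solutions in $\Le$, and existence of solutions is not at issue.

\begin{definition}[\cite{SKS}]
The network \eqref{eq:agent}, \eqref{eq:coupling} achieves input-output
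consensus if there are constants $\rho>0$ and $\sigma\ge0$ for which
\begin{equation}\label{eq:aim}
\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma
\end{equation}
for all $W\in\Le$ and $T\ge0$.
\end{definition}

Our aim is to derive \eqref{eq:aim} from the link condition of \cite{SKS}.
Before that, we consider what the indices imply about the open-loop system
$\mathbf H=D^\top\mathrm{diag}\{H_1,\dots,H_n\}D$, which does not involve
the couplings.

\section{Main Results}\label{sec:main}
\subsection{Passivity Compensation Among Agents}\label{sec:agents}
According to \cite[Theorem 1]{SKS}, $\mathbf H$ is not passive when two or
more agents have negative indices. The proof there shows that
$D^\top\Xi D\not\succcurlyeq0$, where
$\Xi=\mathrm{diag}\{\nu_1,\dots,\nu_n\}$. For given agents, however,
$D^\top\Xi D\succcurlyeq0$ is sufficient for passivity but not necessary.

\begin{example}\label{ex:counter}
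Take two nodes and one link, with zero initial states and
\[
H_1=\frac{3-s}{1+s},\qquad H_2=\frac{3s-1}{1+s}.
\]
At frequency $\omega$, the real parts are $(3-\omega^2)/(1+\omega^2)$ and
$(3\omega^2-1)/(1+\omega^2)$. The largest IFP index of a stable transfer
function is the infimum of its real part on the imaginary axis \cite{DV}, so
it equals $-1$ for both agents. Nevertheless, $\mathbf H=H_1+H_2=2$ is
passive. The two shortages lie in disjoint frequency bands, an effect also
exploited in \cite{JS}.
\end{example}

The statement therefore has to be read as one about all agents with the
given indices. We prove it in that form, together with the matrix statement
established in \cite{SKS}.

\begin{theorem}\label{thm:agents}
Fix $\nu_1,\dots,\nu_n\in\mathbb R$ with $\nu_n<0$. The following are
equivalent:
\begin{enumerate}
\item[(a)] $\mathbf H$ is passive for every choice of $\nu_i$-IFP agents
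$H_i$;
\item[(b)] $D^\top\Xi D\succcurlyeq0$;
\item[(c)] $\nu_i>0$ for all $i<n$, and $|\nu_n|\sum_{i<n}1/\nu_i\le1$.
\end{enumerate}
In particular, (a) and (b) fail if two indices are negative.
\end{theorem}

\begin{proof}
For an input $\tilde U$ of $\mathbf H$, summing \eqref{eq:ifp} over the
agents gives
\[
\langle\tilde U,\mathbf H\tilde U\rangle_T\ge
\langle\tilde U,D^\top\Xi D\tilde U\rangle_T+\bar\beta ,
\]
so (b) implies (a). Conversely, take $H_iu=\nu_iu$ and a constant input
$\tilde U$. By (a), $T\,\tilde U^\top D^\top\Xi D\tilde U$ is bounded below
as $T\to\infty$, which gives (b).

Since $\mathcal G$ is connected, $\ker D^\top$ consists of the constant
vectors, and so the range of $D$ consists of the vectors with zero sum.
Hence (b) says that $\sum_i\nu_i\xi_i^2\ge0$ whenever $\sum_i\xi_i=0$.
Assume this. The choice $\xi=e_i-e_n$ gives $\nu_i\ge|\nu_n|>0$ for $i<n$.
With $S=\sum_{i<n}1/\nu_i$, the choice $\xi_i=1/\nu_i$ for $i<n$ and
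$\xi_n=-S$ gives $S-|\nu_n|S^2\ge0$. Thus (c) holds. Conversely, (c) and the
Cauchy--Schwarz inequality give, for every $\xi$ with zero sum,
\[
|\nu_n|\xi_n^2\le|\nu_n|S\sum_{i<n}\nu_i\xi_i^2\le\sum_{i<n}\nu_i\xi_i^2,
\]
which is (b).
\end{proof}

\begin{remark}
The condition in \cite[Proposition 1]{SKS} is that $\nu_i>0$ and
$|\nu_n|/\nu_i\le s_i/\sum_{l<n}s_l$ for all $i<n$, with some $s_i>0$.
Summing over $i$ gives (c), and (c) gives the condition with $s_i=1/\nu_i$.
So Theorem~\ref{thm:agents} contains that proposition.
\end{remark}

\subsection{Passivity Compensation Through the Links}\label{sec:links}
We now turn to the consensus theorem. The share that agent $i$ passes to
each of its links is
\[
c_i=\nu_i-(r_i-1)|\nu_i| .
\]
In this notation, the hypothesis of \cite[Theorem 2]{SKS} is exactly
\eqref{eq:cond} below.

\begin{theorem}\label{thm:main}
Consider the network of Section~\ref{sec:prob}, and suppose that
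\begin{equation}\label{eq:cond}
\frac1{\amax_{ij}}+c_i+c_j>0,\qquad\forall(i,j)\in\mathcal E .
\end{equation}
Then the network achieves input-output consensus. Specifically, there is
$g\ge1$ with
\begin{equation}\label{eq:g}
\amax_{ij}(c_i+c_j)\ge-\frac g{g+1},\qquad\forall(i,j)\in\mathcal E,
\end{equation}
and for any such $g$, \eqref{eq:aim} holds with
\[
\rho=g\sqrt{\amax/\amin},\qquad\sigma=\sqrt{2g|\bar\beta|/\amin}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cond}, the finitely many left-hand sides in \eqref{eq:g} exceed
$-1$, so every large $g$ satisfies \eqref{eq:g}. Fix a time $t$, and let
$v_{ij}=-v_{ji}$ be the value of the $j$th summand in \eqref{eq:coupling},
so that $u_i=-\sum_{j\in\mathcal N_i}v_{ij}$.

\emph{At a node.} Expand $u_i^2$ and bound each cross term by
$|2v_{ij}v_{il}|\le v_{ij}^2+v_{il}^2$. Each neighbour $j$ occurs in $r_i-1$
cross terms, so
\begin{equation}\label{eq:node}
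\nu_iu_i^2\ge c_i\sum_{j\in\mathcal N_i}v_{ij}^2 .
\end{equation}
Subtract $u_iy_i$, sum over $i$, and collect the two terms belonging to each
link:
\begin{multline}\label{eq:sum}
\sum_i(\nu_iu_i^2-u_iy_i)\\
\ge\sum_{(i,j)\in\mathcal E}
\big[v_{ij}(y_i-y_j)+(c_i+c_j)v_{ij}^2\big].
\end{multline}

\emph{On a link.} Write $z=y_i-y_j$, $d=w_i-w_j$, $c=c_i+c_j$ and
$v=v_{ij}$. By \eqref{eq:sector}, $v=k(z+d)$ for some
$k\in[\amin_{ij},\amax_{ij}]$, and then $ck\ge-g/(g+1)$ by \eqref{eq:g}.
Therefore
\begin{align}
vz+cv^2&\ge k\Big[(z+d)z-\frac g{g+1}(z+d)^2\Big]\nonumber\\
&=\frac k{g+1}\big[z^2-(g-1)zd-gd^2\big]\nonumber\\
&\ge\frac k{2g}\big[z^2-g^2d^2\big],\label{eq:link}
\end{align}
where the last step uses $g\ge1$ and $2gzd\le z^2+g^2d^2$.

Since $\amin\le k\le\amax$, \eqref{eq:sum} and \eqref{eq:link} show that at
every instant
\[
\amin|D^\top Y|^2-g^2\amax|D^\top W|^2\le2g\sum_i(\nu_iu_i^2-u_iy_i).
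\]
By \eqref{eq:ifp}, the integral of the right-hand side over $[0,T]$ is at
most $2g|\bar\beta|$. Hence
$\|D^\top Y\|_T^2\le\rho^2\|D^\top W\|_T^2+\sigma^2$, which implies
\eqref{eq:aim}.
\end{proof}

\begin{remark}
Weights can be added without changing the argument. Given $s_{ij}=s_{ji}>0$,
bound the cross terms by
\[
|2v_{ij}v_{il}|\le\frac{s_{il}}{s_{ij}}v_{ij}^2
+\frac{s_{ij}}{s_{il}}v_{il}^2 .
\]
Then \eqref{eq:node} becomes $\nu_iu_i^2\ge\sum_jc_{ij}v_{ij}^2$, where
\[
c_{ij}=\nu_i-|\nu_i|\sum_{l\in\mathcal N_i\setminus\{j\}}
\frac{s_{il}}{s_{ij}},
\]
and Theorem~\ref{thm:main} holds with $c_{ij}+c_{ji}$ in place of $c_i+c_j$.
The resulting condition is the weighted test of \cite[Lemma 1]{SKS2}, taken
with strict inequalities.
\end{remark}

The next example shows that the short argument can give the exact gain.

\begin{example}
Let $\mathcal G$ be bipartite with all degrees equal to $r$. Fix $g\ge1$ and
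$a>0$, and take
\[
\vartheta_{ij}(x)=ax,\qquad H_iu=\nu u,\qquad
\nu=-\frac{g}{2ra(g+1)} .
\]
Here $c_i=r\nu$, so \eqref{eq:g} holds with equality and
Theorem~\ref{thm:main} gives $\rho=g$. Let $w_i=1$ on one side of the
bipartition and $w_i=-1$ on the other. Then $y_i=gw_i$ solves the network
equations, because $u_i=-2ra(g+1)w_i$ and $\nu u_i=gw_i$. Consequently,
$\|D^\top Y\|_T=g\|D^\top W\|_T$. Both sides grow like $\sqrt T$, so no gain
below $g$ is possible.

For comparison, the gain obtained in \cite{SKS} is $1+1/(\kappa a)$, where
$\kappa$ is the least eigenvalue of $\nu D^\top D+a^{-1}I$. The largest
eigenvalue of $D^\top D$ is $2r$, so $\kappa=1/(a(g+1))$ and that gain is
$g+2$. We do not claim that our gain is the smaller one on every network,
since $\kappa$ carries global information that \eqref{eq:g} does not.
\end{example}

\section{Conclusion}\label{sec:con}
For scalar IFP agents with static sector-bounded couplings on an undirected
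graph, the distributed consensus theorem of \cite{SKS} follows from the node
estimate \eqref{eq:node}, the link estimate \eqref{eq:link} and one
integration. The same estimates give an explicit noise gain, which is exact
for the regular bipartite networks described above. For compensation among
agents alone, the restriction to a single negative index is valid when
passivity is required for all agents with the given indices, although
particular agents can escape it.

\end{document}
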